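# An Arrow of Time in Memory-Bounded Learning from Markov Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learners read dependent data in a fixed order and keep a bounded summary of it. A stationary Markov stream and its time reversal contain the same information, and once the law is known, the current example suffices for prediction in either direction. We show that the two directions can nevertheless differ exponentially in difficulty, with no computational assumption. For noisy parities on $n$ bits and any polynomial memory budget $S$, we construct a fully observed input chain on which $O(n)$ bits and polynomially many examples suffice forward, whereas every $S$-bit learner needs $2^{\Omega(n)}$ examples backward. For a noiseless class, the backward memory threshold is $\Theta(n^2)$, which is the cost of storing a sufficient sample. For noiseless parities, a second chain is learned forward from $1.01n$ examples, while the backward sample complexity is $2^{\Theta(n^2/S)}$ until $S$ reaches order $n^{4/3}$, where it becomes polynomial. The proofs use a property of channels that survives both bounded-memory composition and hashing of the target. This carries memory–sample lower bounds from independent examples to nested dependent blocks.

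## 1 Introduction

An online learner turns a stream of examples into a state of bounded size, consisting of weights, optimizer statistics and perhaps a replay buffer. When the examples are dependent, the direction of reading can matter. Replaying a trajectory in reverse removes a bias of stochastic gradient descent (SGD) in system identification (Jain et al., 2021), and language models reach a lower loss on text than on reversed text (Papadopoulos et al., 2024). The first effect concerns one algorithm. The proposed explanations of the second rest on the hardness of factoring and on heuristics about sparsity. They leave open whether learning has an unconditional, algorithm-independent arrow of time when both directions are equally easy to represent.

We settle this question for learners with bounded memory. Fully observed Markov data make it delicate, because the usual sources of asymmetry disappear. There is no hidden state to track. The likelihood ratio of two known chains is a product over adjacent examples and can be accumulated in either order. A periodic curriculum of independent examples gives no large separation either, since a backward learner restores the forward order by using one example per period. The forward and backward transition operators are adjoint, so they also share their eigenvalues and singular values.

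The separation is nevertheless very large (Table 1). In each row, both learners see the same labelled examples and seek the same target. Only the order differs.

| Target | Forward, with $O(n)$ bits | Backward |
|---|---|---|
| Noisy parity, any $n\le S\le2^{n/10^4}$ | $S^{O(1)}$ examples | $2^{\Omega(n)}$ examples with $S$ bits |
| A noiseless class of size $2^n$ | $n^{O(1)}$ examples | $2^{\Omega(n)}$ examples with $cn^2$ bits |
| Noiseless parity | $1.01n$ examples | $2^{\Theta(n^2/S)}$ examples with $S$ bits, $Cn\le S\le cn^{4/3}$ |

*Table 1: Sample complexity in the two directions. In the first row, the chain and the noise level depend on $S$.*

**Contributions.**

- *Memory gap under noise.* For noisy parity, linear memory forward is compatible with any polynomial memory requirement backward (Theorem 1).
- *Optimal gap without noise.* A realizable class has a linear forward and a quadratic backward memory threshold. Below the latter, the backward labels are unpredictable for exponentially many steps (Theorem 2).
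- *A sharp tradeoff.* For noiseless parity on an explicit chain, we determine the backward memory–sample tradeoff up to constant factors in the memory and in the exponent (Theorem 3).
- *Lower bounds for dependent streams.* Two closure properties of channels can be applied alternately to blocks within blocks (Propositions 4 and 5).

## 2 Related work

**Memory–sample lower bounds.** Following Shamir (2014) and Steinhardt et al. (2016), Raz (2016) proved that learning parity from independent examples needs $\Omega(n^2)$ bits or exponentially many examples. Raz (2017) and Garg et al. (2018) developed a general method based on truncation and on high moments of the correlation between two posteriors. It extends to noise of bias $\varepsilon$, giving $\Omega(n^2/\varepsilon)$ bits (Garg et al., 2021), and Liu et al. (2023) work with unnormalized posteriors. Garg et al. (2020) treat distinguishing problems. These streams are exchangeable and have no direction. Proposition 4 adapts Raz's method so that its conclusion has the same form as its hypothesis, which lets us iterate it.

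**Learning from Markov data.** In the model of Aldous and Vazirani (1990), dependence can make learning easier than independent sampling (Bshouty et al., 2005; Cornacchia et al., 2026). These results use reversible walks on the hypercube. Replay and reverse replay improve SGD on dependent data (Bresler et al., 2020; Jain et al., 2021; Agarwal et al., 2022). Our comparison between directions covers every algorithm with the given memory.

**Asymmetry of prediction and communication.** A known hidden Markov process can need much more memory to predict in one direction than in the other (Crutchfield et al., 2009; Thompson et al., 2018). That asymmetry concerns representation and is absent here. The one-way communication cost of the index problem also depends on who speaks first (Kremer et al., 1999). We use its standard information bound in Lemma 7. On its own, that bound only slows a backward learner polynomially.

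## 3 Setting and assumptions

Throughout, $n=100\ell$ for an integer $\ell$ larger than an absolute constant. The target is indexed by $x\in\{0,1\}^n$. We write $a\cdot x$ for the inner product modulo two and $\chi_a(x)=(-1)^{a\cdot x}$. Constants are not optimized.

**Streams.** The inputs $z_t$ form a known stationary Markov chain that does not depend on $x$. Each input has $O(n)$ bits and contains a vector $a_t$ with the uniform marginal law on $\{0,1\}^n$. The label $b_t\in\{\pm1\}$ is $f_x(z_t)$, possibly multiplied by independent noise. The *forward* stream is $(z_1,b_1),\ldots,(z_T,b_T)$, and the *backward* stream lists the same examples from $T$ down to $1$.

**Learners.** An $S$-bit learner reads its stream once and carries one of at most $2^S$ states between examples. Its updates may be randomized, time dependent and computationally unrestricted. Its *accuracy* is the probability that it predicts $f_x(z)$ from its final state and a fresh stationary input $z$. Its *online accuracy* at a step is the probability that it predicts the label from its state and the current input. Lower bounds hold for uniform $x$, and upper bounds hold for every $x$.

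**Keys.** Let $\mathbb F$ be the field with $2^\ell$ elements, with basis $e_1,\ldots,e_\ell$ over $\mathbb F_2$. Using this basis, identify $\{0,1\}^n$ with $\mathbb F^{100}$, and identify $\{0,1\}^d$ with the span of $e_1,\ldots,e_d$ for $d\le\ell$. A key $K\in\mathbb F^{100}$ defines the hash

$$
h_K^d(x)=\big((e_iK)\cdot x\big)_{i\le d},\qquad\text{so that}\qquad (uK)\cdot x=u\cdot h^d_K(x)\quad\text{for }u\in\{0,1\}^d. \tag{1}
$$

For uniform $K$ and $u\ne0$, the vector $uK$ is uniform. Hence $h^d_K(x)$ is uniform for every $x\ne0$.

## 4 Directional separation with probes and tables

Given an integer $S$ with $n\le S\le2^{n/10^4}$, let $N=2^\nu$ be the power of two in $[S^4,2S^4)$, and put

$$
\varepsilon=N^{-4},\qquad M=n\varepsilon^{-4},\qquad L=\ell MN. \tag{2}
$$

The *probe–table chain* consists of independent blocks of length $L$, with a uniformly shifted time origin. A block draws a uniform key $K$ and runs $M$ rounds for each $i=1,\ldots,\ell$ in turn. A round with index $i$ draws a uniform key $R$ and presents $N$ vectors:

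1. the *probe* $a=JR$, with $J$ uniform on $\{0,1\}^\nu\setminus\{0\}$;
2. the *table* $a=jR+e_iK$, for all $j\in\{0,1\}^\nu\setminus\{0\}$ in a fixed order.

The input $z_t$ contains the position in the block, the current $K$ and $R$, the vector $a_t$, and a fresh uniform key $G_t$ that is used only in Section 4.1. This is a stationary Markov chain, and $a_t$ is uniform. In either direction, a transition moves the position by one, refreshes a key when it crosses the corresponding boundary, and performs $O(1)$ field operations.

**Theorem 1 (Memory gap for noisy parity).** *On the probe–table chain, let $f_x(z)=\chi_a(x)$ and $b_t=f_x(z_t)\xi_t$, where the $\xi_t$ are independent signs of mean $\varepsilon$.*

*(a) A forward learner with $O(n)$ bits, including work space, recovers $x$ from $101L\le S^{71}$ examples with probability at least $1-3\cdot2^{-\ell}$. It takes time polynomial in $n$ per example.*

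*(b) Every backward learner with $S$ bits and at most $2^{n/100}$ examples has accuracy at most $\frac12+2^{-n/10}$.*

Part (b) applies, for example, to any online gradient method whose parameters, optimizer state and replay buffer together fit in $S$ bits.

**Mechanism.** The probe and table entry $J$ sum to $e_iK$. The product of their labels therefore has mean $\varepsilon^2(-1)^{y_i}$, where $y=h^\ell_K(x)$. A forward learner keeps the probe until its partner arrives. It recovers all of $y$ within a block, and one hundred blocks determine $x$.

A backward learner sees the table first and must compress it without knowing $J$. It keeps only a fraction $O(S/N)$ of the evidence about $y$. If $K$ were fixed, it could compensate by reading longer. However, $K$ changes before the evidence becomes substantial. Combining weak evidence under different keys is again a problem like noisy parity, and it needs large memory. The main difficulty in the proof is that the same $x$ supplies both the hidden bits $y$ and the parities $\chi_{jR}(x)$ that hide them.

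### 4.1 Removing the noise

The target can generate the noise itself. For $w\in\{0,1\}^{4\nu+1}$, let $\psi(w)=1$ if the first $4\nu$ bits vanish, and $\psi(w)=(-1)^{w_{4\nu+1}}$ otherwise. Its mean under the uniform law is $\varepsilon$. Define

$$
f_x(z)=\chi_a(x)\,\psi\big(h_G^{4\nu+1}(x)\big). \tag{3}
$$

**Theorem 2 (Quadratic gap for a realizable class).** *Take $S=\lfloor n^2/40000\rfloor$ and noiseless labels $b_t=f_x(z_t)$ from (3). Both conclusions of Theorem 1 hold. In addition, the backward learner in (b) has online accuracy at most $\frac12+\frac1n$ at every step.*

With high probability, the forward learner predicts every label correctly after polynomially many steps. The backward learner's expected log-loss stays above $1-3/n$ bits per label for $2^{n/100}$ steps. This follows by sampling a guess from its forecast and applying Jensen's inequality.

**Remark (The orders cannot be improved).** In both theorems, $O(n)$ bits and $2^{O(n)}$ examples suffice backward: test the candidates one at a time on examples from distinct blocks. In Theorem 2, $O(n^2)$ bits and polynomially many examples also suffice, because any class of $2^n$ Boolean functions is learned to constant error from $O(n)$ stored independent examples. Finally, on any stream a backward learner can store all $T$ examples and run the forward learner on them. The memory bound $S\ge T^{1/71}$ of Theorem 1, with $T=101L$, is thus optimal up to its exponent.

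## 5 A sharp tradeoff for noiseless parity

The *triangular chain* consists of independent blocks of length $\ell$, again with a uniformly shifted origin. A block draws a uniform key $K$. At position $i$, it draws $u_i$ uniformly from $e_i+\operatorname{span}(e_1,\ldots,e_{i-1})$ and presents $z=(i,K,u_i,a)$ with $a=u_iK$. The label is $\chi_a(x)$.

**Theorem 3 (Backward memory–sample tradeoff).** *There are absolute constants $c,C>0$ such that the following hold on the triangular chain.*

*(a) A polynomial-time forward learner with $O(n)$ bits recovers $x$ from $1.01n$ examples with probability at least $1-2^{1-\ell}$.*

*(b) For $n\le S\le cn^{4/3}$, every backward learner with $S$ bits and at most $2^{cn^2/S}$ examples has accuracy and online accuracy at most $\frac12+2^{-cn^2/S}$.*

*(c) For $Cn\le S\le Cn^{4/3}$, some backward learner with $S$ bits recovers $x$ from $2^{Cn^2/S}$ examples with probability at least $0.9$. With $Cn^{4/3}$ bits, $Cn^{4/3}$ examples suffice.*

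By (1), a block is a triangular linear system for $y=h^\ell_K(x)$. Forward, each equation yields one more bit of $y$. Backward, obtaining $k$ bits costs either order $k^2$ memory or order $2^k$ blocks. The learner must then store order $n/k$ keys, which costs order $n^2/k$ bits. Balancing $k^2$ against $n^2/k$ gives the exponent $4/3$.

## 6 Opaque channels

Let $\mathcal X$ be finite, write $\langle F\rangle$ for the uniform average of a function on $\mathcal X$, and fix a real order $r\ge2$. A channel $p(o\mid x)$ with finitely many outputs is *$(\Lambda,\eta,\delta)$-opaque* with *reference* law $q$ if there are functions $\lambda_o:\mathcal X\to[0,\Lambda]$ such that $p(o\mid x)\ge q(o)\lambda_o(x)$ and, for every $F:\mathcal X\to[0,1]$,

$$
\big\|\langle F\lambda_o\rangle\big\|_{L^r(q)}\le\langle F\rangle+\eta, \tag{4}
$$

$$
\mathbb E_q\langle F\lambda_o\rangle\ge(1-\delta)\langle F\rangle-\eta. \tag{5}
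$$

Here $\lambda_o$ is a truncated likelihood ratio. Condition (4) says that the output very rarely favors any set of targets fixed in advance. Condition (5) says that truncation loses little mass. We always take $\Lambda\ge1$. A $(\Lambda,\eta,\delta)$-opaque channel is also $(\Lambda,\eta+\delta,0)$-opaque. A channel that ignores $x$ is $(1,0,0)$-opaque and is its own reference.

**Proposition 4 (Composition through bounded memory).** *Let $V_0$ be fixed. For $i=1,\ldots,t$, given $x$ and the past, draw an output from a $(\Lambda,\eta,\delta)$-opaque channel selected by $(i,V_{i-1})$. Let $V_i$ be a function of this output with at most $2^S$ values. For every $B\ge2$, the channel $x\mapsto V_t$ is $(B,\eta',0)$-opaque, where*

$$
\eta'=t\delta+2t^2B^2\Lambda\eta+tB\Lambda\,2^S(2/B)^r.
$$

*Its reference is the law of $V_t$ when every channel is replaced by its reference.*

**Proposition 5 (Substitution of a hash).** *Let $\mathcal X=\{0,1\}^n$ and $d\le\ell$. For each key $K$ and each $y\in\{0,1\}^d$, let $p_{K,y}$ be a $(\Lambda_1,\eta_1,0)$-opaque channel with reference $q_{K,y}$, and put $\bar q_K=2^{-d}\sum_yq_{K,y}$. Let $\Lambda_2\ge1$ and $\delta\le1$. Suppose that for every $K$, with $y$ uniform and $o\sim q_{K,y}$,*

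$$
\mathbb P\{q_{K,y}(o)>\Lambda_2\bar q_K(o)\}\le\delta. \tag{6}
$$

*Draw $K$ uniformly, set $y=h_K^d(x)$, and draw $o\sim p_{K,y}(\cdot\mid x)$. Then $x\mapsto(K,o)$ is $(\Lambda_1\Lambda_2,\eta,\Lambda_1\delta)$-opaque with reference $2^{-n}\bar q_K(o)$, where*

$$
\eta=2^d\{\eta_1+(\Lambda_1+\Lambda_2^r)2^{-n/2}\}.
$$

Proposition 5 resolves the double role of $x$. We first analyze a block with $y$ held fixed, and then substitute $y=h^d_K(x)$ at a cost of $2^d$ in the error. Condition (6) involves only the reference laws, in which $x$ no longer appears. It is the only place where the direction of the stream enters.

## 7 Discussion

The memory needed to learn from a Markov stream is not determined by any quantity that is invariant under reversal. This includes the stationary law, the spectrum and the information in the sample. Exchanging the names of the two directions gives streams on which reverse replay is exponentially faster than every $S$-bit learner that follows the original order.

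The chains are constructed, and the learners make one pass. The results therefore do not explain the asymmetry observed in language models, which hold whole documents in memory. We do not know whether chains with constant mixing time admit a similar separation, or whether another chain raises the exponent $4/3$ for noiseless parity.

## References

- Agarwal, N., Chaudhuri, S., Jain, P., Nagaraj, D. and Netrapalli, P. (2022). Online target Q-learning with reverse experience replay. *ICLR*.
- Aldous, D. and Vazirani, U. (1990). A Markovian extension of Valiant's learning model. *FOCS*.
- Bresler, G., Jain, P., Nagaraj, D., Netrapalli, P. and Wu, X. (2020). Least squares regression with Markovian data: fundamental limits and algorithms. *NeurIPS*.
- Bshouty, N., Mossel, E., O'Donnell, R. and Servedio, R. (2005). Learning DNF from random walks. *J. Comput. Syst. Sci.*
- Cornacchia, E., Mikulincer, D. and Mossel, E. (2026). The benefits of temporal correlations: SGD learns $k$-juntas from random walks efficiently. arXiv:2605.10237.
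- Crutchfield, J., Ellison, C. and Mahoney, J. (2009). Time's barbed arrow: irreversibility, crypticity, and stored information. *Phys. Rev. Lett.*
- Garg, S., Kothari, P., Liu, P. and Raz, R. (2021). Memory-sample lower bounds for learning parity with noise. *RANDOM*.
- Garg, S., Kothari, P. and Raz, R. (2020). Time-space tradeoffs for distinguishing distributions and applications to security of Goldreich's PRG. *RANDOM*.
- Garg, S., Raz, R. and Tal, A. (2018). Extractor-based time-space lower bounds for learning. *STOC*.
- Impagliazzo, R., Levin, L. and Luby, M. (1989). Pseudo-random generation from one-way functions. *STOC*.
- Jain, P., Kowshik, S., Nagaraj, D. and Netrapalli, P. (2021). Streaming linear system identification with reverse experience replay. *NeurIPS*.
- Kremer, I., Nisan, N. and Ron, D. (1999). On randomized one-round communication complexity. *Comput. Complexity*.
- Liu, Q., Raz, R. and Zhan, W. (2023). Memory-sample lower bounds for learning with classical-quantum hybrid memory. *STOC*.
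- Papadopoulos, V., Wenger, J. and Hongler, C. (2024). Arrows of time for large language models. *ICML*.
- Raz, R. (2016). Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*.
- Raz, R. (2017). A time-space lower bound for a large class of learning problems. *FOCS*.
- Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*.
- Steinhardt, J., Valiant, G. and Wager, S. (2016). Memory, communication, and statistical queries. *COLT*.
- Thompson, J., Garner, A., Mahoney, J., Crutchfield, J., Vedral, V. and Gu, M. (2018). Causal asymmetry in a quantum world. *Phys. Rev. X*.

## Roadmap and notation

Appendix A proves the properties of opaque channels. Appendix B verifies (6) for a reversed probe–table block and proves Theorems 1 and 2. Appendix C proves Theorem 3.

We put $A=2^\ell$, so that $2^{-n/2}=A^{-50}$. On a hypercube, $\widehat F(a)=\langle F\chi_a\rangle$. If $a$ is uniform on a set of at least $2^k$ points, Cauchy–Schwarz and Parseval's identity give

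$$
\mathbb E|\widehat F(a)|\le2^{-k/2}\|F\|_\infty. \tag{7}
$$

In the lower bounds, we condition on the time origin and on the learner's initial state. We extend the stream to whole blocks and let the learner ignore the added examples. There are then at most $T$ blocks, and they are independent given $x$.

## A Properties of opaque channels

### A.1 Composition

*Proof of Proposition 4.* Let $Q$ be the law of the process driven by the reference channels. Let $Q_i$ be the law of $V_i$ under $Q$, and let $\lambda^{(i)}$ be the function $\lambda_o$ drawn at step $i$. Starting from $g_0=1$, define for $Q_i(v)>0$

$$
\tilde g_{i,v}(x)=\mathbb E_Q\big[g_{i-1}(x)\lambda^{(i)}(x)\mid V_i=v\big],\qquad g_{i,v}=\min(\tilde g_{i,v},B).
$$

Here $g_i$ abbreviates $g_{i,V_i}$, and likewise for $\tilde g_i$. Then $\tilde g_i\le B\Lambda$. Induction on $i$, using $p\ge q\lambda$, gives

$$
\mathbb P(V_i=v\mid x)\ge Q_i(v)g_{i,v}(x),\qquad\text{and hence}\qquad \mathbb E_Qg_i(x)\le1. \tag{8}
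$$

*Moments.* Fix $F:\mathcal X\to[0,1]$ and take norms in $L^r(Q)$. Apply conditional Jensen, and then apply (4) to $Fg_{i-1}/B$ conditionally on $V_{i-1}$. This gives

$$
\|\langle F\tilde g_i\rangle\|_r\le\|\langle Fg_{i-1}\lambda^{(i)}\rangle\|_r\le\|\langle Fg_{i-1}\rangle\|_r+B\eta.
$$

Since $0\le g_i\le\tilde g_i$, it follows that

$$
\|\langle Fg_i\rangle\|_r\le\|\langle F\tilde g_i\rangle\|_r\le\langle F\rangle+tB\eta\qquad(i\le t). \tag{9}
$$

This proves (4) for the functions $g_{t,v}$.

*Truncation.* Fix $i$ and $v$, and let $F$ be the indicator of $\{x:\tilde g_{i,v}(x)>B\}$. Keeping only the state $v$ in (9) gives

$$
Q_i(v)^{1/r}B\langle F\rangle\le\langle F\rangle+tB\eta.
$$

If $Q_i(v)\ge(2/B)^r$, then $\langle F\rangle\le tB\eta$. The remaining states have total $Q_i$-probability at most $2^S(2/B)^r$. Therefore

$$
\mathbb E_Q\langle\tilde g_i-g_i\rangle\le B\Lambda\{tB\eta+2^S(2/B)^r\}.
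$$

*Mass.* By (5) and (8), $\mathbb E_Q\langle\tilde g_i\rangle\ge\mathbb E_Q\langle g_{i-1}\rangle-\delta-B\eta$. Summing both losses over $i$ gives $1-\mathbb E_Q\langle g_t\rangle\le\eta'$. Since $1-\mathbb E_Qg_t(x)\ge0$ for every $x$, any $F:\mathcal X\to[0,1]$ satisfies

$$
\langle F\rangle-\mathbb E_Q\langle Fg_t\rangle=\langle F(1-\mathbb E_Qg_t)\rangle\le\eta'.
$$

This is (5). ∎

### A.2 Substitution

We use an elementary inequality. For constants $\alpha\ge0$ and $\Lambda\ge1$, and nonnegative random variables $W$ and $\Delta$,

$$
W\le\min(\alpha+\Delta,\Lambda\alpha)\quad\Longrightarrow\quad\|W\|_r\le\alpha+\Lambda^{r-1}\mathbb E\Delta. \tag{10}
$$

Indeed, $W^r\le\alpha^r+r(\Lambda\alpha)^{r-1}\Delta$ by the mean value theorem, and $\alpha^r+r\alpha^{r-1}s\le(\alpha+s)^r$ for $s\ge0$.

*Proof of Proposition 5.* Fix $K$, and write $\mathbb E_y$ for the uniform average over $y$. For $\bar q_K(o)>0$, put

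$$
\rho(y,o)=q_{K,y}(o)/\bar q_K(o),\qquad \tilde\rho=\rho\,\mathbf 1\{\rho\le\Lambda_2\}.
$$

Let $\lambda^{K,y}_o$ witness the opacity of $p_{K,y}$. Define $\lambda_{K,o}(x)=\tilde\rho(y,o)\lambda_o^{K,y}(x)$, evaluated at $y=h^d_K(x)$. It is at most $\Lambda_1\Lambda_2$, and $\bar q_K(o)\lambda_{K,o}(x)\le p_{K,h^d_K(x)}(o\mid x)$.

Fix $F:\mathcal X\to[0,1]$ and put

$$
F_y=F\,\mathbf 1\{h^d_K=y\},\qquad \phi_y=2^d\langle F_y\rangle,\qquad Z(y,o)=2^d\langle F_y\lambda_o^{K,y}\rangle.
$$

Then $\langle F\lambda_{K,o}\rangle=\mathbb E_y[\tilde\rho Z]$ and $\mathbb E_y\phi_y=\langle F\rangle$. By (4),

$$
\|Z(y,\cdot)\|_{L^r(q_{K,y})}\le\phi_y+2^d\eta_1.
$$

Let $\Delta_K=\max_y|\phi_y-\langle F\rangle|$. By (1), $\phi_y=\sum_{u\in\{0,1\}^d}(-1)^{u\cdot y}\widehat F(uK)$. Hence (7) gives $\mathbb E_K\Delta_K\le2^{d-n/2}$, a form of the leftover hash lemma (Impagliazzo et al., 1989).

*Moments.* Put $W_K=\|\langle F\lambda_{K,o}\rangle\|_{L^r(\bar q_K)}$ and $\alpha=\langle F\rangle+2^d\eta_1$. Since $\mathbb E_y\rho(y,o)=1$, Jensen's inequality gives

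$$
W_K^r\le\mathbb E_{\bar q_K}\mathbb E_y[\rho Z^r]=\mathbb E_y\mathbb E_{q_{K,y}}Z^r\le(\alpha+\Delta_K)^r.
$$

Since $\tilde\rho^{\,r}\le\Lambda_2^r\rho$, Minkowski's inequality gives

$$
W_K\le\mathbb E_y\|\tilde\rho Z\|_{L^r(\bar q_K)}\le\Lambda_2\,\mathbb E_y\|Z\|_{L^r(q_{K,y})}\le\Lambda_2\alpha.
$$

Applying (10) over the random key proves (4).

*Mass.* We have $Z\le\Lambda_1\phi_y\le\Lambda_1(\langle F\rangle+\Delta_K)$. By (5) for $p_{K,y}$ and by (6),

$$
\mathbb E_{\bar q_K}\langle F\lambda_{K,o}\rangle=\mathbb E_y\mathbb E_{q_{K,y}}\big[Z\,\mathbf 1\{\rho\le\Lambda_2\}\big]\ge\langle F\rangle-2^d\eta_1-\Lambda_1\delta(\langle F\rangle+\Delta_K).
$$

Averaging over $K$ proves (5). ∎

### A.3 Consequences for prediction

**Lemma 6 (Opaque final states).** *Suppose that the channel from $x\in\{0,1\}^n$ to the learner's final state is $(A,\eta,0)$-opaque with reference $q$, and that $\eta\le1$. For the targets of Theorems 1–3, the accuracy is at most $\frac12+\frac12(\eta+A^{-49})$. For uniform $x$, the law of the final state is within $3\sqrt\eta$ of $q$ in total variation.*

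*Proof.* By (5), the part $p-q\lambda$ of the channel has average mass at most $\eta$. The correlation between the prediction and $f_x(z)$ is therefore at most

$$
\eta+\mathbb E_q\mathbb E_z\big|\langle x\mapsto\lambda_o(x)f_x(z)\rangle\big|.
$$

Condition on $G$ if the target is (3). The inner average is then a Fourier coefficient, at a uniform $a$, of a function bounded by $A$. The first claim follows from (7).

For $Y=\langle\lambda_o\rangle$, conditions (4) and (5) with $F=1$, together with $r\ge2$, give

$$
\mathbb E_q(Y-1)^2\le(1+\eta)^2-2(1-\eta)+1\le5\eta.
$$

The state $o$ has probability at least $q(o)Y$. The total variation distance is thus at most $\mathbb E_q(1-Y)_+\le\sqrt{5\eta}$. ∎

## B The probe–table chain

From (2), $101L\le2^{18}n^2S^{68}\le S^{71}\le A$. Also $4\nu+1\le\ell$, so all hashes are defined.

### B.1 The forward learner

*Proof of part (a) of Theorems 1 and 2.* The learner waits for the start of a block. In each round, it stores the probe $a_0$ and its label. It multiplies that label by the label of the first table entry equal to $a_0+e_iK$.

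In Theorem 1, given $K$, the $M$ products with index $i$ are independent signs of mean $\varepsilon^2\chi_{e_iK}(x)$. The same holds in Theorem 2 for $x\ne0$, because the values $\psi(h^{4\nu+1}_{G_t}(x))$ are independent signs of mean $\varepsilon$. For $x=0$ in Theorem 2, every product equals one. By Hoeffding's inequality, the sign of the sum differs from $\chi_{e_iK}(x)$ with probability at most $e^{-M\varepsilon^4/2}=e^{-n/2}$.

The learner stores the keys $K_1,\ldots,K_{100}$ of one hundred blocks, together with the estimated hashes. The keys fail to form a basis of $\mathbb F^{100}$ with probability at most $\sum_{j\ge1}2^{-j\ell}\le2^{1-\ell}$. If they form a basis, any vector $v$ can be written as $\sum_ju_jK_j$, and (1) gives

$$
v\cdot x=\sum_{j=1}^{100}u_j\cdot h^\ell_{K_j}(x). \tag{11}
$$

Each coordinate of $x$ is thus computed with $O(1)$ field operations. The total space is $O(n)$, and the failure probability is at most $ne^{-n/2}+2^{1-\ell}\le3\cdot2^{-\ell}$. ∎

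### B.2 One reversed round

Put $y=h^\ell_K(x)$ and $m=h^\nu_R(x)$. By (1), the probe and table labels of a round with index $i$ are

$$
b_0=(-1)^{J\cdot m}\xi_0,\qquad b_j=(-1)^{j\cdot m+\beta}\xi_j\quad(j\ne0), \tag{12}
$$

where $\beta=y_i$. In Theorem 2, $\xi_j$ denotes the factor $\psi$ in (3).

An *ideal round* with bit $\beta$ has the same inputs and has labels (12). However, $m$ is uniform, the $\xi_j$ are signs of mean $\varepsilon$, and these variables are independent of one another and of the inputs. For two laws with the same support, put

$$
\Phi(\pi,\pi')=\sum_v\pi(v)^{S+1}/\pi'(v)^S.
$$

This functional is convex in $\pi'$, and it does not increase when the same map is applied to both laws.

**Lemma 7 (Evidence from a reversed round).** *Fix $K$, a round and the state in which an $S$-bit learner enters it. Let $\pi_\beta$ be the law of its state after reading an ideal round backward. Then*

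$$
\Phi(\pi_\beta,\pi_{1-\beta})\le\exp(40\varepsilon^4S^3/N).
$$

*Proof.* Let $\mathbb P_0$ be the law under which the $N$ labels are independent uniform signs, independent of the inputs. The ideal round has density

$$
D_\beta=\mathbb E_m\Big[\big(1+\varepsilon b_0(-1)^{J\cdot m}\big)\prod_{j\ne0}\big(1+\varepsilon b_j(-1)^{j\cdot m+\beta}\big)\Big]
$$

with respect to $\mathbb P_0$. The terms of first order in $\varepsilon$ vanish. The only surviving term of second order pairs the probe with entry $J$. Hence

$$
\big|D_\beta-1-\varepsilon^2(-1)^\beta b_0b_J\big|\le\sum_{k\ge3}\frac{(\varepsilon N)^k}{k!}\le(\varepsilon N)^3=\frac{\varepsilon^2}{N}. \tag{13}
$$

Let $V$ be the state after the table and $V'$ the state after the probe. Under $\mathbb P_0$, the table labels are independent and uniform given $R$. Pinsker's inequality and superadditivity of mutual information for independent variables give

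$$
\frac12\sum_{j\ne0}\mathbb E_0\big(\mathbb E_0[b_j\mid V,R]\big)^2\le\sum_{j\ne0}I(b_j;V\mid R)\le S\ln2.
$$

Because the probe comes last, $(J,b_0)$ is independent of $(V,R,(b_j)_{j\ne0})$. The state $V'$ is generated from $(V,R,J,b_0)$ and independent randomness. With $\gamma=\mathbb E_0[b_0b_J\mid V']$, conditional Jensen therefore yields

$$
\mathbb E_0\gamma^2\le\frac1{N-1}\sum_{j\ne0}\mathbb E_0\big(\mathbb E_0[b_j\mid V,R]\big)^2\le\frac{1.5\,S}{N}.
$$

The density of $\pi_\beta$ with respect to the law of $V'$ under $\mathbb P_0$ is $\mathbb E_0[D_\beta\mid V']$. By (13), the two densities are at least $0.9$ and differ by at most $2\varepsilon^2(|\gamma|+1/N)$. Thus $\zeta=\pi_\beta/\pi_{1-\beta}-1$ satisfies, under $\pi_{1-\beta}$,

$$
\mathbb E\zeta=0,\qquad|\zeta|\le5\varepsilon^2,\qquad\mathbb E\zeta^2\le\frac{8\varepsilon^4}{0.9}\Big(\frac{1.5S}N+\frac1{N^2}\Big)\le\frac{20\varepsilon^4S}N.
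$$

We have $(S+1)|\zeta|\le1$, and $e^s\le1+s+s^2$ for $|s|\le1$. Therefore

$$
\Phi(\pi_\beta,\pi_{1-\beta})=\mathbb E(1+\zeta)^{S+1}\le1+(S+1)^2\mathbb E\zeta^2.
$$

The claim follows from $(S+1)^2\le2S^2$. ∎

**Lemma 8 (Evidence from a reversed block).** *Fix a block and its entering state. Let $q_{K,y}$ be the law of the state after reading the block backward, when the key is $K$ and the rounds are independent ideal rounds with bits $y_i$. Then (6) holds with $\Lambda_2=e^{n/S}$ and $\delta=A^{-50}$.*

*Proof.* For each $y$, the states at the round boundaries form a Markov chain. Apply Lemma 7 to each of its $\ell M$ transitions, and then discard all states but the last. For all $y,y'$, this gives

$$
\Phi(q_{K,y},q_{K,y'})\le\exp(40\ell M\varepsilon^4S^3/N)\le\exp(40\ell n/S)\le e^{0.4n}.
$$

By convexity, the same bound holds for $\Phi(q_{K,y},\bar q_K)$, which is the $S$th moment of $q_{K,y}/\bar q_K$ under $q_{K,y}$. Markov's inequality bounds the probability in (6) by $e^{-0.6n}\le A^{-50}$. ∎

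### B.3 The backward lower bound

*Proof of the remaining assertions of Theorems 1 and 2.* Take $r=2S/\ell$ and $B=A$. Since $S\ge n$,

$$
2^S(2/A)^r=2^{-S(1-2/\ell)}\le A^{-50}. \tag{14}
$$

Say that a channel has *level* $j$ if it is $(\Lambda,A^{-j},0)$-opaque. For $j\le49$, the two propositions give the following rules.

- *Composition.* Composing at most $A$ channels of level $j$ with $\Lambda\le A^2$ gives level $j-7$ with $\Lambda=A$. Indeed, $2A^{6-j}+A^{-47}\le A^{7-j}$.
- *Substitution.* Suppose that $\Lambda_1\le A$, $\Lambda_2^r\le A$ and $\delta\le A^{-50}$. Substituting a hash into channels of level $j$ gives level $j-2$ with $\Lambda\le A^2$. Indeed, $A^{1-j}+2A^{-48}+A^{-49}\le A^{2-j}$.

We apply these rules from the inside out. Each channel below outputs the learner's next state, possibly together with a key. Each statement holds for every entering state.

*Examples.* Fix $K,y,R,m$, treating $y$ and $m$ in (12) as constants unrelated to $x$. In Theorem 1, reading one example is then a channel that ignores $x$, so it has level 47.

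In Theorem 2, first fix also $G$ and the argument $w$ of $\psi$. The channel again ignores $x$. Each value of $\psi$ has probability at least $1/4$, so (6) holds with $\Lambda_2=4$ and $\delta=0$. Since $S\le\ell^2/4$, we have $4^r\le A$. Substituting $w=h_G^{4\nu+1}(x)$ gives level 47. In both theorems, the reference uses an independent noise sign of mean $\varepsilon$.

*Rounds.* Composing the $N$ examples of a round gives level 40. The references for two values of $m$ have ratio at most

$$
\Lambda_2=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^N\le e^{3/N^3},
$$

and $\Lambda_2^r\le A$. Substituting $m=h^\nu_R(x)$ gives level 38. The reference is the ideal round.

*Blocks.* Composing the $\ell M$ rounds gives level 31, with the reference $q_{K,y}$ of Lemma 8. There $\Lambda_2^r=e^{200}\le A$. Substituting $y=h^\ell_K(x)$ gives level 29 for the actual block.

*The stream.* Composing at most $A$ blocks gives level 22. Lemma 6 bounds the accuracy by $\frac12+A^{-22}\le\frac12+2^{-n/10}$.

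For the online claim, modify the learner so that, at the step in question, it records whether its guess was correct and keeps only that bit. Under the reference, the current noise sign is independent of the guess and of the other factor in (12). The guess is therefore correct with probability at most $(1+\varepsilon)/2$. By Lemma 6, the actual probability is at most $(1+\varepsilon)/2+3A^{-11}\le\frac12+\frac1n$. ∎

## C The triangular chain

By (1), the label at position $i$ is $(-1)^{u_i\cdot y}$, where $y=h^\ell_K(x)$. For every $k$, the equations at positions $1,\ldots,k$ form an invertible triangular system for $y_1,\ldots,y_k$.

### C.1 Upper bounds

*Proof of Theorem 3(a) and (c).* The forward learner waits for the start of a block and computes $y_1,y_2,\ldots$ in turn. After one hundred blocks it applies (11). This uses at most $101\ell=1.01n$ examples, and it fails only if the keys do not form a basis.

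For (c), fix $k\le\ell$. A list of $\lceil2n/k\rceil$ pairs $(K,h^k_K(x))$ with independent uniform keys occupies $O(n^2/k)$ bits. Each $x'\ne x$ agrees with a pair with probability $2^{-k}$. By a union bound, the list determines $x$ except with probability $2^{-n}$. A backward learner can obtain the pairs in two ways.

First, it can store the equations at positions $k,\ldots,1$ in $O(k^2)$ bits and solve them. With $k=\lceil n^{2/3}\rceil$, both the memory and the number of examples are $O(n^{4/3})$.

Second, it can guess $(y_1,\ldots,y_k)$ uniformly and check these equations as they arrive. The guess passes exactly when it is correct. This has probability $2^{-k}$ for every $K$, so the accepted keys remain independent and uniform. By Markov's inequality, $O(2^kn^2)$ examples suffice with probability $0.95$. Taking $k$ to be a sufficiently large constant times $n^2/S$ proves the remaining claim. ∎

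### C.2 Lower bound

*Proof of Theorem 3(b).* Put $k=\lfloor\ell^2/(4S)\rfloor$. For small $c$, the hypotheses imply

$$
k\le\ell/400,\qquad S\le k^2/500,\qquad \ell\le2^{k/20},\qquad T\le2^{k/10}.
$$

*Positions above $k$.* Fix a block, its key and its entering state, and take $\mathcal X=\{0,1\}^\ell$ with parameter $y$. Use the order $k/20$. At a position $i>k$, consider the channel that outputs $u_i$, the label $b$ and the next state. Let its reference use a uniform label, so that $\lambda(y)=1+b(-1)^{u_i\cdot y}$. For $F:\mathcal X\to[0,1]$,

$$
\langle F\lambda\rangle=\langle F\rangle+b\widehat F(u_i)\le\min\big(\langle F\rangle+|\widehat F(u_i)|,\,2\langle F\rangle\big).
$$

Its mean under the reference is $\langle F\rangle$. The vector $u_i$ is uniform on at least $2^k$ points, so (7) and (10) show that the channel is $(2,2^{-9k/20},0)$-opaque.

Apply Proposition 4 with $B=2^{k/20}$ to the positions $\ell,\ldots,k+1$, which the backward learner reads first. The resulting channel is $(2^{k/20},\eta',0)$-opaque, where

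$$
\eta'\le4\cdot2^{-k/4}+2^{1+3k/20-k^2/2000}\le2^{-k/5}.
$$

Let $Q$ be its reference and let $g_v$ be its truncated likelihood ratios.

*The remaining positions.* They act through a kernel $\kappa(o\mid v,y_1,\ldots,y_k)$. This kernel is at most $2^k$ times its average $\bar\kappa(o\mid v)$ over $y_1,\ldots,y_k$. Let $q_{K,y}$ be the law of the state at the end of the block. Then

$$
q_{K,y}(o)\ge\omega_y(o):=\sum_vQ(v)g_v(y)\kappa(o\mid v,y_1,\ldots,y_k).
$$

Here $\mathbb E_y\sum_o\omega_y(o)\ge1-2^{-k/5}$. Moreover, $\omega_y(o)\le2^{21k/20}q'(o)$ for the probability law $q'=\sum_vQ(v)\bar\kappa(\cdot\mid v)$.

For each $o$, Markov's inequality shows that $q_{K,y}(o)>4^k\bar q_K(o)$ for at most a fraction $4^{-k}$ of the values $y$. Splitting $q_{K,y}$ into $\omega_y$ and the remainder shows that (6) holds with

$$
\Lambda_2=4^k,\qquad\delta=2^{21k/20}4^{-k}+2^{-k/5}\le2\cdot2^{-k/5}.
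$$

*The stream.* Return to $\mathcal X=\{0,1\}^n$ and use the order $r=2S/\ell$. Then (14) holds, and $\Lambda_2^r=2^{4kS/\ell}\le A$. For fixed $(K,y)$, the block ignores $x$. Proposition 5 therefore shows that the actual block is $(A,2A^{-48},\delta)$-opaque. By Proposition 4 with $B=A$, the final state is $(A,\eta,0)$-opaque, where

$$
\eta\le T\delta+A^{-40}\le3\cdot2^{-k/10}.
$$

Lemma 6 gives the bound on the accuracy. Under the reference, each block has an independent uniform $y$. Because the triangular systems are invertible, the labels are then independent uniform signs, independent of the inputs. Recording the outcome of one guess, as in Appendix B.3, bounds the online accuracy by $\frac12+3\sqrt\eta$. Since $k\ge\ell^2/(8S)$, both advantages are at most $2^{-cn^2/S}$ for small $c$. ∎
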